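# Accuracy Limits for Learning Measurement Models via Shared Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods for learning 1-factor measurement models are compared by their clustering accuracy at a given sample size. We ask how high this accuracy can be. We consider Gaussian models with $m\to\infty$ observed variables, clusters of bounded size, well-conditioned parameters and a number of samples proportional to $\log m$. For hyperfinite latent graphs, such as polytrees and planar graphs of bounded degree, we bound the Adjusted Rand Index (ARI) of every estimator and determine the sample threshold for the ARI to tend to one, including its constant. A polynomial-time algorithm approaches the bound up to an explicit term, which vanishes in the examples that we solve. These examples show that causal links between latent variables can lower the threshold by an arbitrarily large factor.**

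***Index Terms*—measurement models, latent variable, clustering, lower bounds, shared information.**

## I. Introduction

A measurement model specifies which observed variables measure the same latent variable [1]. It can be learned by testing tetrad constraints [2] or, as proposed by Dong, Tenenhaus, Le Brusquet and El Korso [3], by estimating a low-rank subspace and clustering its rows. The analysis in [3] concerns the large sample limit, and its experiments plot accuracy against sample size. This leaves open how far any method could raise such curves, and how the answer depends on the causal graph of the latent variables.

Existing works on variable clustering give the minimax threshold for exact recovery with equal loadings, up to constant factors [4], and consistency with unequal loadings [5]. Sharp constants are known for the related problem of aligning shuffled databases [6]. The closest work is that of Wang and Hu [7], who consider independent records seen in several shuffled views. They show that the views that can be matched are the clusters of the info-clustering of Chan et al. [8], and they decode by a test over partitions. We use the same information measure and the same type of test. A measurement model, however, has no labeled views and no common law for its clusters. Moreover, the latent graph makes the clusters dependent, so they can no longer be analyzed one at a time.

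In this work, we prove that at the level $(\log m)/N$, where $N$ is the sample size, the info-clustering of the whole observed vector limits the accuracy of every estimator. This holds for bounded cluster sizes, well-conditioned parameters and hyperfinite latent graphs, even if the estimator knows the model up to the order of its variables. A weaker bound holds for all latent graphs. We also give an algorithm that needs neither the weights, the latent graph nor the number of latent variables, and that reaches the same threshold for almost exact recovery.

The dependence between clusters changes this threshold. Take three indicators per latent variable, each with unit signal-to-noise ratio. Independent latent variables require $4\log_2m$ samples. So does a causal chain with correlation at most $0.7$ between neighbors. For stronger chains the threshold falls towards $2\log_2m$, and no latent graph takes it lower.

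## II. Background

Let $[\![m]\!]=\{1,\ldots,m\}$. Logarithms are natural. For a set $A$ and a partition $\mathcal P$, the partition of $A$ induced by $\mathcal P$ is denoted $A\wedge\mathcal P$, and $|\mathcal P|$ is the number of blocks. The principal submatrix of $\Sigma$ indexed by $A$ is $\Sigma_A$.

### A. Problem Setting

**Definition 1.** A *1-factor measurement model* has latent variables $\mathbf L\in\mathbb R^r$ and observed variables $\mathbf X\in\mathbb R^m$ with

$$\mathbf L=C^{\mathrm T}\mathbf L+N_L,\qquad \mathbf X=B\mathbf L+N_X .$$

The noise terms are independent centered Gaussians, $C$ is the weight matrix of a directed acyclic graph (DAG), and row $i$ of $B$ has a single nonzero entry $b_i$, in column $\phi(i)$. Variables with the same latent parent are *siblings* and form a *cluster*. The signal-to-noise ratio of $X_i$ is $\theta_i=b_i^2\,\mathrm{Var}(L_{\phi(i)})/\mathrm{Var}(N_{X,i})$.

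Let $\Sigma$ and $\Sigma_L$ be the covariance matrices of $\mathbf X$ and $\mathbf L$. We consider a sequence of models with $m\to\infty$ and, for a fixed $t>0$,

$$N=\lceil(\log m)/t\rceil$$

independent samples.

**Assumption 1** (bounded parameters)**.** For a constant $\Delta$, every cluster has between $3$ and $\Delta$ members. The numbers $b_i^2$, the variances of $N_X$ and the eigenvalues of $\Sigma_L$ lie in $[1/\Delta,\Delta]$.

**Assumption 2** (hyperfinite latent graph)**.** For every $\epsilon>0$, one can delete at most $\epsilon r$ edges of the latent DAG so that the remaining connected components have size bounded independently of $m$.

Assumption 2 holds for DAGs of bounded degree whose skeleton is planar [9], and in particular for chains and polytrees of bounded degree.

**Remark 1.** *In the lower bounds, the variables are presented in a uniformly random order $\sigma$, and the estimator may know everything except $\sigma$. For a method that ignores the order of its input, the bounds therefore apply to each individual sequence of models.*

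We measure accuracy by the ARI [10]. The other score in [3], the Normalized Mutual Information, is uninformative here, since it tends to one even for the partition into singletons.

### B. Shared Information

For a partition $\mathcal P$ of $A\subseteq[\![m]\!]$, let

$$D(\mathcal P)=\frac12\sum_{S\in\mathcal P}\log\det\Sigma_S-\frac12\log\det\Sigma_A .$$

This is the Kullback–Leibler (KL) divergence from the law of $\mathbf X_A$ to the product of the laws of its blocks.

**Definition 2** ([8], [11])**.** The *shared information* of a set $A$ with $|A|\ge2$ is

$$J(A)=\min_{\mathcal P}\frac{D(\mathcal P)}{|\mathcal P|-1},$$

where $\mathcal P$ ranges over the partitions of $A$ with at least two blocks. The *info-clustering* $\mathcal P_t(V)$ is the finest partition of $V$ that splits no subset $A\subseteq V$ with $J(A)>t$.

We write $\mathcal P_t=\mathcal P_t([\![m]\!])$. Its blocks may split a cluster, and they may extend over many clusters. Let $p_t$ be the fraction of sibling pairs that lie within a block of $\mathcal P_t$. It is nonincreasing in $t$. Finally, let $f(p)=2p/(1+p)$.

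## III. Main Results

### A. Limits on Accuracy

The first theorem says that, apart from a vanishing fraction, siblings separated by the info-clustering cannot be brought together. All proofs for this section are in Appendix A.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. Then: (i) any list of $O(m)$ pairs computed from the $N$ samples contains, in expectation, $o(m)$ sibling pairs that are separated by $\mathcal P_{(1-\delta)t}$; (ii) every estimator satisfies*

$$\mathbb E\,\mathrm{ARI}\le f(p_{(1-\delta)t})+o(1).$$

The proof is an area argument, in the spirit of the Maxwell construction in coding theory [12]. An estimator that found further siblings would predict later samples better, so those samples would carry less information about $\sigma$. The total would then fall short of the information that an explicit decoder extracts from them.

Without Assumption 2, revealing the latent variables gives a bound in terms of the capacity of a Gaussian channel.

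**Proposition 1.** *Suppose Assumption 1 holds, and fix $\delta\in(0,1)$. Let $\bar p$ be the fraction of sibling pairs whose two members both satisfy $\frac12\log(1+\theta_i)>(1-\delta)t$. Every estimator satisfies $\mathbb E\,\mathrm{ARI}\le f(\bar p)+o(1)$.*

### B. Algorithm

The sample second-moment matrix $\widehat\Sigma$ has rank $N\ll r$, so its range cannot contain the $r$-dimensional subspace used in [3]. Algorithm 1 instead lists small sets with large shared information, and then applies tetrad tests inside them. Here $\widehat D$ and $\widehat J$ denote $D$ and $J$ computed from $\widehat\Sigma$.

**Algorithm 1** Clustering by shared information

1. **Input:** $\widehat\Sigma$, $N$, $t$, and parameters $\Delta,K,\delta$.
2. List all sets $A$ with $2\le|A|\le K$ and $\widehat J(A)>(1+\delta/3)t$. Let $U(i)$ be the union of the listed sets containing $i$.
3. Join $i\ne j$ by an edge if $j\in U(i)$, $|\widehat\Sigma_{ij}|\ge\Delta^{-2}/2$, and
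$$|\widehat\Sigma_{ik}\widehat\Sigma_{jl}-\widehat\Sigma_{il}\widehat\Sigma_{jk}|\le N^{-1/4}\quad\text{for all }k,l\in(U(i)\cup U(j))\setminus\{i,j\}.$$
4. **Output:** the connected components, with those larger than $\Delta$ split into singletons.

For fixed $K$, the running time is polynomial in $m$.

A tetrad test needs a sibling of each of the two variables compared. Call a variable *stray* if it is not a singleton of $\mathcal P_t$ and has no sibling in its block of $\mathcal P_{(1+\delta)t}$. Let $\lambda$ be the fraction of stray variables.

**Theorem 2.** *Fix $\delta\in(0,1)$. (i) Under Assumptions 1 and 2, for every $\epsilon>0$ there is a constant $K$ for which Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{ARI}\ge f(p_{(1+\delta)t})-c\lambda-\epsilon-o(1),$$

*where $c$ depends only on $\Delta$. (ii) Under Assumption 1 alone, if every cluster has shared information above $(1+\delta)t$, then $\mathbb E\,\mathrm{ARI}\to1$ for any fixed $K\ge\Delta$.*

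If $p_{(1+\delta)t}\to1$, then $\lambda\to0$. Letting $K$ grow slowly, we obtain a sharp threshold.

**Corollary 1.** *Under Assumptions 1 and 2, an estimator with $\mathbb E\,\mathrm{ARI}\to1$ exists if $p_{t'}\to1$ for some $t'>t$. It exists only if $p_{t'}\to1$ for every $t'<t$.*

Thus knowing the latent graph and all the weights does not lower this threshold.

## IV. Examples

In this section every cluster has $s\ge3$ members.

### A. Independent Latent Variables

Let the latent variables be independent with unit variance. Draw the pairs $(b_i,\mathrm{Var}(N_{X,i}))$ independently from a fixed law that respects Assumption 1 and gives $\theta_i$ a density. The laws of the loadings and noise variances in the experiments of [3] are of this kind. Sort the ratios in a cluster as $\theta_{(1)}\ge\cdots\ge\theta_{(s)}$, and let $\kappa\in[\![s]\!]$ maximize

$$k\mapsto\frac12\sum_{i\le k}\log(1+\theta_{(i)})-\frac12\log\Big(1+\sum_{i\le k}\theta_{(i)}\Big)-t(k-1).\tag{1}$$

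**Corollary 2.** *In this model, for every $t>0$, the best expected ARI converges almost surely to*

$$f\left(\frac{\mathbb E[\kappa(\kappa-1)]}{s(s-1)}\right).$$

*Proof.* By independence, each block of $\mathcal P_t$ lies within a cluster. Two disjoint subsets of a cluster, whose ratios sum to $x$ and $y$ respectively, have mutual information

$$-\tfrac12\log\Big(1-\frac{xy}{(1+x)(1+y)}\Big),$$

which increases in $x$ and $y$. By Lemma 1 in Appendix A, this exceeds $t$ for any split of a block in two, and is at most $t$ between two blocks. Hence a cluster has at most one non-singleton block, and that block holds its largest ratios. By Lemma 1(i), its size maximizes (1).

Ties in (1) have probability zero, so almost surely $\kappa$ is constant near $t$. Apply the law of large numbers and Theorems 1 and 2. As $\delta,\epsilon\to0$, the limit of $\lambda$ tends to zero and the two bounds meet. □

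### B. The Effect of Causal Links

Now let all $\theta_i$ equal a constant $\theta$, with arbitrary signs of the loadings. Define

$$t_{\rm ind}=\frac{s\log(1+\theta)-\log(1+s\theta)}{2(s-1)},\qquad t_{\rm cap}=\frac12\log(1+\theta).$$

For $|\rho|<1$, let $\nu$ be the larger root of $\nu^2-\big(1+\rho^2+s\theta(1-\rho^2)\big)\nu+\rho^2=0$, and let

$$t_\rho=\max\Big\{t_{\rm ind},\ t_{\rm cap}-\frac{\log\nu}{2s}\Big\}.$$

**Corollary 3.** *Suppose Assumption 1 holds. (i) For any latent DAG, the best expected ARI tends to one if $t<t_{\rm ind}$, and to zero if $t>t_{\rm cap}$. (ii) For the chain $L_1\to\cdots\to L_r$ with $\mathrm{Corr}(L_k,L_l)=\rho^{|k-l|}$, it tends to one if $t<t_\rho$, and to zero if $t>t_\rho$.*

*Proof.* Rescaling variables does not change $D$, so we may take siblings to be exchangeable. If $V$ is a union of clusters, then $\mathcal P_t(V)$ is invariant under permutations of siblings. Its non-singleton blocks are therefore unions of clusters. A union of $n$ clusters with latent correlation matrix $R$ has

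$$D(\text{singletons})=ns\,t_{\rm cap}-\tfrac12\log\det(I+s\theta R).\tag{2}$$

For $n=1$ this equals $(s-1)t_{\rm ind}$, so by Lemma 1(i) a cluster has shared information $t_{\rm ind}$. Part (i) follows from Theorem 2(ii) and Proposition 1.

For the chain, $I+s\theta R$ is the covariance matrix of $n$ terms of a stationary ARMA(1,1) sequence with variance $1+s\theta$ and innovation variance $\nu$. Its determinant is a product of conditional variances, and so is at least $(1+s\theta)\nu^{n-1}$. Thus (2) is at most $(ns-1)t_\rho$. At levels above $t_\rho$, all blocks are singletons and Theorem 1 applies.

For $n$ consecutive clusters, $n^{-1}\log\det(I+s\theta R)\to\log\nu$. Hence, for $t<t'<t_\rho$, some window of fixed length $n$ makes (2) exceed $(ns-1)t'$. By Lemma 1(i), this window has a non-singleton block at level $t'$, which contains a whole cluster. Translating the window gives $p_{t'}\to1$, and Corollary 1 applies. □

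Both bounds in part (i) are optimal, since $t_\rho=t_{\rm ind}$ for small $|\rho|$ and $t_\rho\to t_{\rm cap}$ as $|\rho|\to1$. Their ratio is asymptotic to $2/(s\theta)$ as $\theta\to0$, so the saving due to causal links is unbounded. The case $s=3$, $\theta=1$ gives the figures in Section I.

This contrasts with minimax exact recovery, which gets harder as latent variables become more alike [4]. With $\rho$ fixed and $m\to\infty$, any growing $N$ separates most neighboring clusters. The cost lies in locating related variables among $m$ candidates, and neighboring clusters help with that.

## V. Conclusion

For Gaussian measurement models with bounded parameters and hyperfinite latent graphs, we bounded the ARI of every estimator and found the sharp threshold for almost exact recovery. Below this threshold, our bounds leave a gap when a positive fraction of the variables is stray. For other graphs, including large Erdős–Rényi DAGs of the density used in [3], the exact threshold remains open. The results are asymptotic, and Algorithm 1 serves to prove attainability and is not intended for practical use.

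## Appendix A

Throughout, $c\ge1$ denotes constants that depend only on $\Delta$. By Assumption 1, the eigenvalues of $\Sigma$ lie in $[1/\Delta,2\Delta^3]$, and siblings have $|\Sigma_{ij}|\ge\Delta^{-2}$. The graph $H_\eta$ that joins $i\neq j$ when $|\Sigma_{ij}|\ge\eta$ has degree at most $c/\eta^2$.

Let $n_0$ count the sibling pairs, $n_1$ the pairs placed together by an estimator, and $n_{01}$ the pairs of both kinds. We have $m\le n_0\le\Delta m/2$. The chance correction $n_0n_1/\binom m2$ in the ARI is $O(n_1/m)$, so uniformly

$$\mathrm{ARI}=\frac{2n_{01}}{n_0+n_1}+O(1/m).\tag{3}$$

Part (i) of the next lemma is known [8], [13].

**Lemma 1.** *(i) $\mathcal P_t(V)$ minimizes $D(\mathcal P)-t|\mathcal P|$ over partitions of $V$, and its non-singleton blocks have $J>t$.*

*(ii) If $A\subseteq V$ meets $k\geq1$ blocks of $\mathcal P_t(V)$, then $D(A\wedge\mathcal P_t(V))\le t(k-1)$.*

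*(iii) Under Assumption 1, for any partition $\mathcal P$ of any set, $D(\mathcal P)$ is within a factor $c$ of the sum of $\Sigma_{ij}^2$ over the pairs that $\mathcal P$ separates.*

*(iv) Under Assumptions 1 and 2, for every $\epsilon>0$ there are a constant $K$ and a partition $\mathcal V$ of $[\![m]\!]$ into unions of clusters, each with at most $K$ variables, such that $D(\mathcal V)\le\epsilon m$.*

*Proof.* Take a minimizer with the largest number of blocks. Merging $k$ blocks cannot lower the objective, so these blocks have $D\le t(k-1)$. Marginalization does not increase $D$, which proves (ii) for this minimizer. In particular, it splits no set with $J>t$. Splitting one of its blocks strictly raises the objective, so its non-singleton blocks have $J>t$. It is therefore $\mathcal P_t(V)$.

For (iii), let $\mathcal P$ partition $A$, and let $\Sigma^0$ be the block-diagonal part of $\Sigma_A$. The eigenvalues $\mu$ of $(\Sigma^0)^{-1}\Sigma_A$ lie in $[1/c,c]$ and sum to $|A|$. Hence $2D(\mathcal P)=\sum(\mu-1-\log\mu)$ is comparable to $\sum(\mu-1)^2$, and so to $\|\Sigma_A-\Sigma^0\|_F^2$.

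For (iv), group the clusters by the components in Assumption 2. By data processing, $D(\mathcal V)$ is at most the corresponding divergence for $\mathbf L$. Expand the latter into conditional variances along a topological order. A latent variable contributes zero if all its parents are in its component, and at most $\log\Delta$ otherwise. So each deleted edge costs at most $\log\Delta$. □

Given $\mathcal V$, let $\mathcal P^{\mathcal V}_t$ be the union of the partitions $\mathcal P_t(V)$, $V\in\mathcal V$. It refines $\mathcal P_t$, and it minimizes $D(\mathcal P)-t|\mathcal P|$ among the partitions refining $\mathcal V$.

**Lemma 2.** *Suppose Assumption 1 holds. Fix $K$ and $w>\tau>0$. From $n=(\log m)/\tau+O(1)$ samples, list the sets with $2\le|A|\le K$ and $\widehat J(A)>w$. For every small enough constant $\eta$, the expected number of listed sets that are disconnected in $H_\eta$ is $o(m)$. The expected length of the list is $O(m)$.*

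*Proof.* There are $O(m^k)$ sets of size at most $K$ that induce $k$ components in $H_\eta$. Fix one with $k\ge2$, and let $\mathcal P$ be its partition into components. If it is listed, then $\widehat D(\mathcal P)>w(k-1)$.

Let $P_0$ be the law under which the components are independent, with unchanged marginals. Order the variables component by component. Then $e^{-2\widehat D(\mathcal P)}$ is a product of ratios of residual sums of squares. Under $P_0$, its nontrivial factors are independent $\mathrm{Beta}((n-j+1)/2,a_j/2)$ variables, where $j\le K$ is the position of a variable and $a_j$ counts the variables in earlier components [14, Ch. 9]. Each factor has a moment of order $-(n-K)/2$ bounded by $n^{O(1)}$. Markov's inequality gives

$$P_0\big(\widehat D(\mathcal P)>w(k-1)\big)\le m^{-(k-1)w/\tau+o(1)}.$$

Choose $z>1$ and $\xi>0$ with $(1-1/z)w/\tau\ge1+2\xi$. As $\eta\to0$, the $z$-th moment under $P_0$ of the one-sample likelihood ratio tends to one, uniformly over the sets considered. For small $\eta$, the $n$-sample likelihood ratio thus has $L^z$ norm at most $m^\xi$. By Hölder's inequality, the set is listed with probability at most $m^{-(k-1)-\xi+o(1)}$. Summing over sets proves the first claim. The second follows because only $O(m)$ sets are connected. □

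**Proof of Theorem 1.** (i) We may assume that the list is a deterministic function of the data. Let $E$ be the set of sibling pairs in the list that $\mathcal P_{(1-\delta)t}$ separates, and let $x=\mathbb E|E|$.

*Step 1: a sequence of partitions.* Fix an integer $k_0\ge1$ and put $\beta=1/(k_0t)$. Choose $Q$ with $\beta\sum_{k=2k_0}^Q1/k>2$. By Lemma 1(iv), choose $\mathcal V$ with blocks of size at most $K$ and $D(\mathcal V)\le m/(\beta Q)$.

Let $\mathcal Q_0$ be the partition into singletons and $\mathcal Q_k=\mathcal P^{\mathcal V}_{1/(k\beta)}$ for $1\le k\le Q$. Put

$$d_k=D(\mathcal Q_k),\qquad e_k=m-|\mathcal Q_k|,\qquad \Psi_k=k\beta d_k+e_k .$$

Then $\Psi_k$ is the minimum of $k\beta D(\mathcal P)+m-|\mathcal P|$ over partitions refining $\mathcal V$. Testing $\mathcal Q_k$ at index $k-1$ gives $\Psi_{k-1}\le\Psi_k-\beta d_k$. Since $\Psi_0=0$, for every $q\le Q$,

$$\beta\sum_{k=1}^qd_k\le q\beta d_q+e_q .\tag{4}$$

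Testing $\mathcal V$ gives $\Psi_Q\le2m$, so $\beta\sum_{k=1}^Qd_k\le2m$. By the choice of $Q$, some $q\in[2k_0,Q]$ satisfies $qd_q\le m$. Fix this $q$. Note also that all $d_k\le cm$, by Lemma 1(iii).

*Step 2: information that can be extracted.* Extend the data to $q+1$ batches $Y_1,\ldots,Y_{q+1}$ of $b=\lceil\beta\log m\rceil$ samples each, all in the order $\sigma$. The first $k_0$ batches contain the original $N$ samples.

For $1\le k\le q$, apply Lemma 2 to the first $k+1$ batches, with $w$ strictly between $1/((k+1)\beta)$ and $1/(k\beta)$. Each non-singleton block of $\mathcal Q_k$ is listed with probability $1-o(1)$, uniformly, because its sample covariance converges. We can describe the relabeled partition $\sigma(\mathcal Q_k)$ with one bit per listed set and $O(\log m)$ bits per missed block. Hence its conditional entropy satisfies

$$H(\sigma(\mathcal Q_k)\mid Y_{\le k+1})=o(m\log m).\tag{5}$$

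The partition $\sigma(\mathcal Q_q)$ is uniform on at least $m!/(|\mathcal Q_q|!\,K^m)\ge m^{e_q}e^{-O(m)}$ values. Therefore

$$I(\sigma;Y_{\le q+1})\ge e_q\log m-o(m\log m).\tag{6}$$

*Step 3: information carried by each batch.* Call $k$ *special* if $k_0\le k\le(1+\delta)k_0$. There are at least $\delta k_0$ special indices, all below $q$. For such $k$ we have $1/(k\beta)\ge(1-\delta)t$, so $\mathcal Q_k$ separates every pair of $E$. Let $\mathcal Q'_k$ be obtained by merging blocks of $\mathcal Q_k$ along these pairs. It still refines $\mathcal V$, since the pairs are siblings. Lemma 1(iii), applied inside each merged block, gives

$$D(\mathcal Q'_k)\le d_k-|E|/c.\tag{7}$$

For the other $k\in\{0,\ldots,q-1\}$, let $\mathcal Q'_k=\mathcal Q_k$.

Let $W_k$ consist of $\sigma(\mathcal Q'_k)$ and the covariance matrices of its blocks, in the observed labels, with entries rounded to multiples of $1/\log m$. Specifying $E$ within the estimator's list takes $O(m)$ bits, and the rounded entries take $O(m\log\log m)$ bits. By (5),

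$$H(W_k\mid Y_{\le k+1})=o(m\log m).$$

The variable $W_k$ defines a Gaussian law with independent blocks. The KL divergence from the true law of one sample to this law is $D(\mathcal Q'_k)+o(m)$. Given $\sigma$ and $Y_{\le k+1}$, the variable $W_k$ is determined and $Y_{k+2}$ consists of fresh samples. Mutual information is at most the mean divergence to any reference law, so

$$\begin{aligned}I(\sigma;Y_{k+2}\mid Y_{\le k+1})&\le H(W_k\mid Y_{\le k+1})+I(\sigma;Y_{k+2}\mid W_k,Y_{\le k+1})\\&\le b\,\mathbb ED(\mathcal Q'_k)+o(m\log m).\end{aligned}$$

Using only the rounded variances gives, in the same way, $I(\sigma;Y_1)\le bd_0+o(m\log m)$.

*Step 4: comparison.* Sum these bounds, use (6) and (7), and divide by $\beta\log m$:

$$\frac{e_q}\beta\le2d_0+\sum_{k=1}^{q-1}d_k-\frac{\delta k_0x}{c}+o(m).$$

By (4), this implies $\delta k_0x/c\le2d_0+qd_q+o(m)$. Hence $\limsup x/m\le c/(\delta k_0)$. Since $k_0$ is arbitrary and $c$ depends only on $\Delta$, we conclude that $x=o(m)$.

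(ii) Fix $M$. Take as list the pairs placed together by the estimator if $n_1\le Mm$, and the empty list otherwise. In the first case, $n_1\ge n_{01}$ and $n_{01}\le n_0\,p_{(1-\delta)t}+|E|$. So (3) is at most $f(p_{(1-\delta)t})+2|E|/m+O(1/m)$. In the second case, it is at most $\Delta/M+O(1/m)$. Apply (i) and let $M\to\infty$. □

**Proof of Proposition 1.** Call $i$ *weak* if $\frac12\log(1+\theta_i)\le(1-\delta)t$. As in the last paragraph, it suffices to show the following for fixed $M,\zeta>0$: with probability $1-o(1)$, a list of at most $Mm$ pairs contains fewer than $\zeta m$ sibling pairs with a weak member.

Any $\zeta m$ such pairs contain a matching $\{(i,j(i)):i\in T\}$ of size $k=\lceil\zeta m/(2\Delta)\rceil$ in which all $i\in T$ are weak. There are at most $\Delta^m$ such matchings. Fix one.

Let $P$ be the joint law of $\sigma$ and the samples of $(\mathbf L,\mathbf X)$. Define $P_T$ by replacing each $X_i$, $i\in T$, with an independent centered Gaussian whose variance is $\Sigma_{ii}$ rounded to a multiple of $1/N$. Then $\log(dP/dP_T)=\sum_{i\in T}Z_i$. Here $Z_i$ does not depend on $T$, and under $P$ it has mean $\frac N2\log(1+\theta_i)+O(1)$ and variance $O(N)$. The event $\sum_{i\le m}|Z_i-\mathbb EZ_i|\le mN^{3/4}$ has probability $1-o(1)$. On it, for all the matchings at once,

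$$\log(dP/dP_T)\le(1-\delta)k\log m+o(m\log m).$$

Under $P_T$, the variables of $T$ fall into at most $cN$ exchangeable classes. Condition on the data, on $\sigma$ outside $T$, and on the image of each class. The relabeled matching is then uniform on at least $k!/(cN)^k$ values, of which at most $2^{Mm}$ lie in the list. So it lies in the list with $P_T$-probability at most $\exp(-k\log m+o(m\log m))$.

Changing measure and summing over the matchings bounds the probability in question by $o(1)+\exp(-\delta k\log m+o(m\log m))=o(1)$. □

**Proof of Theorem 2.** (i) Put $u=(1+\delta)t$, $v=(1+2\delta/3)t$ and $w=(1+\delta/3)t$. For a small $\epsilon'>0$, take $\mathcal V$ and $K$ from Lemma 1(iv) with $D(\mathcal V)\le\delta\epsilon'm$. Let $\mathcal Q=\mathcal P_v^{\mathcal V}$.

*Step 1: bounded sets suffice.* Let $A$ be a block of $\mathcal P_u$ that meets $k$ blocks of $\mathcal Q$. By Lemma 1(i), and Lemma 1(ii) applied within each $V\in\mathcal V$,

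$$u(k-1)\le D(A\wedge\mathcal Q)\le D(A\wedge\mathcal V)+v(k-1).$$

Hence $D(A\wedge\mathcal Q)\le\frac u{u-v}D(A\wedge\mathcal V)\le\frac6\delta D(A\wedge\mathcal V)$. By Lemma 1(iii), $\sum_AD(A\wedge\mathcal V)\le cD(\mathcal V)$. Using Lemma 1(iii) once more, at most $c\epsilon'm$ sibling pairs are together in $\mathcal P_u$ and separated by $\mathcal Q$.

*Step 2: the list.* Take $\eta$ small enough for Lemma 2 with $\tau=t$. By Lemma 1(iii), we can also ensure that every set of size at most $K$ with $J>t$ is connected in $H_\eta$.

Call $i$ *faulty* if it lies in a disconnected listed set, or if $|\widehat\Sigma_{jk}-\Sigma_{jk}|>N^{-1/3}$ for some $j,k$ within distance $2K$ of $i$ in $H_\eta$. By Lemma 2 and Chebyshev's inequality, the expected number of faulty variables is $o(m)$.

If $i$ is not faulty, then $\widehat J=J+o(1)$ on all connected sets of size at most $K$ containing $i$. For large $m$, the set $U(i)$ therefore lies within the block of $i$ in $\mathcal P_t$, and it contains every other member of the block of $i$ in $\mathcal Q$.

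*Step 3: the edges.* Call $i$ *bad* if it is faulty, or if it is not a singleton of $\mathcal P_t$ and has no sibling in its block of $\mathcal Q$. Call it *good* otherwise. By Step 1, the number $F$ of bad variables satisfies $\mathbb EF\le(\lambda+c\epsilon'+o(1))m$.

Let $i,j$ be good and distinct, with $j\in U(i)$. If they are siblings, all the population tetrads tested vanish, so they are joined. If not, they have siblings $i'\in U(i)$ and $j'\in U(j)$, and

$$|\Sigma_{ii'}\Sigma_{jj'}-\Sigma_{ij'}\Sigma_{ji'}|=|b_ib_{i'}b_jb_{j'}|\,\det(\Sigma_L)_{\{\phi(i),\phi(j)\}}\ge\Delta^{-4},$$

so they are not joined.

Every edge with a good endpoint has $|\Sigma_{ij}|\ge\Delta^{-2}/4$. Thus a bad variable has at most $c$ good neighbors, and all but $cF$ clusters contain neither a bad variable nor a neighbor of one. No edge leaves such a cluster, and any two of its members in the same block of $\mathcal Q$ are joined. Output blocks have at most $\Delta$ members, so

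$$n_1-n_{01}\le cF,\qquad n_{01}\ge n_0p_u-c\epsilon'm-cF.$$

Substitute into (3) and choose $\epsilon'$ small enough.

(ii) Repeat Steps 2 and 3 with the true clusters as $\mathcal Q$. These steps do not use Assumption 2, and now only faulty variables are bad. □
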